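# Support Recovery With Prior Information and Fewer Measurements Than Non-Zeros: A Sharp Threshold for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scarlett, Evans and Dey showed that about $\overline K+4N\overline H$ Gaussian measurements recover a random support in $\{1,\dots,N\}$ with expected size $\overline K$ and entropy $N\overline H$. For a prior with $G$ groups, they stated that about $\overline K/G$ are necessary. We find the exact threshold when either $N\overline H=o(\overline K)$ or $\overline K=\Theta(N)$. We assume a fixed number of groups, each with growing expected numbers of zeros and non-zeros, $\overline K=\omega(\log^2N)$, and noise variance $o(\overline K/\log N)$ relative to the squared minimum magnitude. The non-zero values are worst-case, with magnitudes known up to a relative tolerance $\eta$. The threshold is $D(\theta)\overline K$, where $\theta=\lim\eta\Lambda$, the quantity $\Lambda=\Theta(\sqrt{\log N})$ is explicit in the prior, and $D$ is a single-letter max-min of mutual informations that rises continuously from 0 to 1. Thus $o(\overline K)$ measurements suffice when $\eta^2\log N\to0$, while $(1-o(1))\overline K$ are necessary when $\eta^2\log N\to\infty$. The bound $\overline K/G$ fails in the first case and improves by a factor of $G$ in the second. The decoder attaining the threshold takes exponential time.**

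***Index Terms*—Compressed sensing, dynamic range, information dimension, information-theoretic bounds, prior information, support recovery.**

## I. Introduction

Consider recovering the support of $\mathbf x\in\mathbb R^N$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is a known Gaussian matrix and $\mathbf n$ is noise. Scarlett, Evans and Dey [1] studied a decoder that knows the probability that each entry is non-zero, together with the smallest and largest non-zero magnitudes. Their sufficient number of measurements is the sum of the expected sparsity $\overline K$ and a multiple of the entropy of the support.

An informative prior makes the entropy term negligible. Any further improvement must then come from the term $\overline K$, which is the cost of solving for the non-zero values. The decoder is not asked for those values, and it already knows their magnitudes approximately. It is therefore unclear how much of this cost is necessary.

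This paper determines the necessary fraction. It changes from zero to one when the ratio of the largest to the smallest permitted magnitude is $1+\Theta(1/\sqrt{\log N})$.

### A. Notation

Logarithms are natural, $H_2$ is the binary entropy, $h$ is differential entropy, and $\|\cdot\|$ is the Euclidean norm. The symbols $Z$ and $\mathbf Z$ denote standard Gaussian variables and vectors, independent of everything else. A matrix with $k$ columns is *normalized Gaussian* if its entries are i.i.d. $\mathrm N(0,1/k)$. We write "w.h.p." for "with probability tending to one", and use $O_P$ and $o_P$ for orders in probability. For a bounded random variable $U$, let

$$I_U(t)=I(U;\sqrt t\,U+Z),\qquad \mathrm{mmse}_U(t)=E\big[\mathrm{Var}(U\mid\sqrt t\,U+Z)\big].$$

### B. Problem Statement

We use the model of [1]. The entries of $\mathbf A$ are i.i.d. $\mathrm N(0,1)$, its columns are $\mathbf a_i$, and the entries of $\mathbf n$ are i.i.d. $\mathrm N(0,\sigma^2)$. The signal is $x_i=g_is_i$, with deterministic gains $g_i$ and independent Bernoulli variables $s_i$. The indices form $G$ groups. Group $n$ has $N_n$ members, each with $\Pr(s_i=1)=p_n'$. The support $\mathcal I=\{i:s_i=1\}$ has expected size and entropy

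$$\overline K=\sum_nN_np_n',\qquad N\overline H=\sum_nN_nH_2(p_n').$$

The gains have arbitrary signs and satisfy $0<\mu_-\le|g_i|\le\mu_+$. Define the nominal magnitude and the *tolerance* by

$$\mu=\frac{\mu_++\mu_-}2,\qquad \eta=\frac{\mu_+-\mu_-}{\mu_++\mu_-}.$$

A decoder, possibly randomized, knows $\mathbf A$, $\mathbf y$, the prior, $\sigma$ and $\mu_\pm$. Its error probability is $p_e=\sup_{\mathbf g}\Pr(\widehat{\mathcal I}\ne\mathcal I)$, where the probability is over $\mathcal I$, $\mathbf A$, $\mathbf n$ and the decoder's randomness. Parameters may depend on $N$, and limits are as $N\to\infty$.

Set

$$\lambda_{n,0}=\sqrt{2\log\big(N_n(1-p_n')\big)},\qquad \lambda_{n,1}=\sqrt{2\log(N_np_n')},\qquad \Lambda=\max_n(\lambda_{n,0}+\lambda_{n,1}).\tag{2}$$

We make three assumptions throughout.

- **(A1)** $G$ is fixed, and $\min\{N_np_n',N_n(1-p_n')\}\to\infty$ for every $n$.
- **(A2)** $\overline K=\omega(\log^2N)$.
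- **(A3)** $\eta\Lambda\to\theta\in[0,\infty]$.

The first is from [1], and the third always holds along a subsequence. Since some group has at least $N/G$ members,

$$(1-o(1))\sqrt{2\log N}\le\Lambda\le2\sqrt{2\log N}.\tag{3}$$

### C. Contributions and Previous Work

*1) Contributions:* Under (A1)–(A3), we prove the following.

- Every decoder needs $(D(\theta)-o(1))\overline K$ measurements, even without noise. The function $D$ is defined in (4).
- This bound is attained when $\sigma^2\log N=o(\overline K\mu_-^2)$ and either $N\overline H=o(\overline K)$ or $\overline K=\Theta(N)$.
- Under the same noise condition, with $\overline K/N$ bounded away from 0 and 1 and $\theta>0$, a non-uniform prior lowers the threshold by a factor of at most 4. This constant is best possible.

*2) Previous Work on Information-Theoretic Limits:* The bounds of [1] extend those of Akçakaya and Tarokh [2]. When the magnitudes have no upper bound, necessary conditions containing a term close to the sparsity appear in [3], [4]. When the non-zero values are all equal and known, the problem resembles coin weighing [5], and it is known that no such term is needed. Sharp results for known values in sublinear regimes are given in [6], [7]. Our interest is in the range between these two cases.

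The closest converse we know is that of Reeves and Gastpar [8], for approximate recovery in the linear regime. Their Corollary 5 shows that one measurement per non-zero is necessary if the entropy power of the non-zero values is large enough relative to the signal variance. That condition fails when the magnitudes lie in a sufficiently short interval. For exact recovery, Theorem 2 below gives the same conclusion for every fixed $\eta>0$, and more generally whenever $\eta^2\log N\to\infty$. Wu and Verdú [9] characterize stable estimation of i.i.d. signals through information dimension, of which (4) is a worst-case, finite-resolution version. To our knowledge, neither the critical scale of $\eta$ nor the threshold on that scale was previously known.

*3) Methods Taken From Earlier Work:* We use the replica formula for random linear estimation. It was predicted in [10], proved under additional conditions in [11], [12], and proved in the generality we need in [13]. The last stage of our decoder follows the debias-and-threshold method of Ndaoud and Tsybakov [14], combined with cross-fitting [15] over both rows and columns. The proof of Lemma 5 is a Gaussian interpolation in the style of Guerra [16].

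The replica formula concerns i.i.d. signals at a fixed noise level, and does not detect a single misclassified entry. The work below consists of passing from it to worst-case gains, noiseless observations and exact recovery.

### D. Paper Organization

Section II states and discusses the results, and Section III proves the two theorems. Section IV concludes. The properties of $D$ are proved in the Appendix.

## II. Information-Theoretic Results

### A. The Threshold Function

*Definition 1:* For a bounded random variable $U$ and $0\le\theta<\infty$, let

$$d(U)=\inf_{t>1}\frac{I_U(t)-I_U(1)}{\frac12\log t},\qquad D(\theta)=\sup_{U:\,|U|\le\theta}d(U).\tag{4}$$

Set $D(\infty)=1$.

For comparison, let $R(\theta)=\sup_{|U|\le\theta}\mathrm{mmse}_U(1)$. This is the minimax risk for a normal mean in $[-\theta,\theta]$.

*Proposition 1:*

(i) $D$ is continuous and non-decreasing on $[0,\infty]$, and $D(\theta)/\theta^2$ is non-increasing.

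(ii) For $0<\theta<\infty$,

$$\frac{\theta^2}{\theta^2+\pi^2}\le D(\theta)<R(\theta)\le\frac{\theta^2}{\theta^2+1}.\tag{5}$$

(iii) $D(\theta)\sim\theta^2$ as $\theta\to0$, and $1-D(\theta)\sim\pi^2/\theta^2$ as $\theta\to\infty$.

*Proof:* See the Appendix. ∎

### B. Statement of Main Results

*Theorem 1 (Sufficient Conditions):* Assume (A1)–(A3), $N\overline H=O(\overline K)$, and

$$\sigma^2\log N=o(\overline K\mu_-^2).\tag{6}$$

If $0<\theta<\infty$, assume also that each group satisfies

$$N_n=O(\overline K)\quad\text{or}\quad N_nH_2(p_n')=o(\overline K).\tag{7}$$

Then for every fixed $\alpha>D(\theta)$, there is a decoder with $p_e\to0$ whenever $M\ge\alpha\overline K$.

*Proof:* See Section III-A. ∎

*Theorem 2 (Necessary Conditions):* Assume (A1)–(A3), and let $\sigma\ge0$ be arbitrary. If $M\le\alpha\overline K$ for a fixed $\alpha<D(\theta)$, then every decoder has $\liminf p_e>0$.

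*Proof:* See Section III-B. ∎

*Corollary 1:* Assume (A1)–(A3), (6), and either $N\overline H=o(\overline K)$ or $\overline K=\Theta(N)$. The infimum of the ratios $M/\overline K$ that permit $p_e\to0$ is $D(\theta)$. It equals 0 if and only if $\eta^2\log N\to0$, and it equals 1 if and only if $\eta^2\log N\to\infty$.

*Proof:* Either alternative implies (7) and $N\overline H=O(\overline K)$. Apply the two theorems, (3) and (5). ∎

*Corollary 2:* Assume (A1)–(A3) and (6), with $\overline K/N$ bounded away from 0 and 1. Suppose that the uniform prior $p_i=\overline K/N$, with the same $\mu_\pm$, has parameter $\theta_{\rm u}>0$. Then

$$\tfrac14D(\theta_{\rm u})\le D(\theta_{\rm u}/2)\le D(\theta)\le D(\theta_{\rm u}),$$

and the constant $1/4$ cannot be increased.

*Proof:* The uniform prior has $\Lambda\sim2\sqrt{2\log N}$. Hence (3) gives $\theta_{\rm u}/2\le\theta\le\theta_{\rm u}$, and Proposition 1(i) gives the inequalities. Now take two groups, one with about $\log N$ expected zeros and the other with about $\log N$ expected non-zeros. Then $\theta=\theta_{\rm u}/2$. Let $\theta_{\rm u}\to0$ and use Proposition 1(iii). ∎

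### C. Discussion

*1) Interpretation:* The number $\Lambda$ is the amplitude needed to find the support from direct observations in unit-variance Gaussian noise; see [17] for a single group. Rescale the signal so that $\mu=\Lambda$. The deviations from the nominal values $\pm\Lambda$ then lie, asymptotically, in $[-\theta,\theta]$. The proofs show that the part of these deviations which the decoder cannot estimate acts as Gaussian noise on each entry. The ratio $D(\theta)$ is the point at which the worst-case variance of this noise falls below one.

*2) Comparison With the Bounds of [1]:* Suppose that $\mu_+/\mu_->1$ is fixed, $N\overline H=O(\overline K)$, and (6) holds. Then the threshold is $(1+o(1))\overline K$. The entropy term can be removed from the upper bound, and the factor $1/G$ from the lower bound.

For small tolerances, the necessary condition $M\ge(1-o(1))\overline K/G$ in [1, Thm. 2 and Cor. 2] does not hold. For example, take $G=1$, $p_1'=1/2$, $\mu=\sigma=1$ and $\eta=(8\log N)^{-1/2}$. Then $\theta=1$, and (5) shows that $\overline K/2$ measurements suffice. The argument in [1] invokes a noiseless bound for unrestricted values, whereas its decoder knows the extreme magnitudes.

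*3) Discussion of Assumptions:* For fixed $\sigma$, $\mu_-=O(1)$ and $N\overline H=O(\overline K)$, condition (6) follows from the condition $N\overline H\mu_-^4/\log N\to\infty$ used in [1]. Assumption (A2) is not made in [1]. When $N\overline H=\omega(\overline K)$, Theorem 2 remains valid, but we do not claim that it is tight.

## III. Proofs of Information-Theoretic Results

Both proofs use the following published result. For a bounded $U$, define

$$F_{\beta,\Delta}(t)=I_U(t)-\frac\beta2\log t+\frac{\Delta t}2.$$

*Lemma 1 ([13, Thms. 1 and 2]):* Let $U$ be bounded and non-constant, and let $\mathbf U\in\mathbb R^k$ have i.i.d. entries distributed as $U$. Let $\mathbf B$ be an independent $m\times k$ normalized Gaussian matrix with $m/k\to\beta>0$. Fix $\Delta>0$, and set $\mathbf Y=\mathbf{BU}+\sqrt\Delta\,\mathbf Z$.

(i) $\frac1kh(\mathbf Y\mid\mathbf B)\to\frac\beta2\log(2\pi\beta)+\min_{t>0}F_{\beta,\Delta}(t)$.

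(ii) Let $\mathbf U'$ be a sample from the posterior of $\mathbf U$. For almost every $\beta$, there is a minimizer $t_*$ of $F_{\beta,\Delta}$ such that $|\mathbf U^T\mathbf U'|/k\to E[U^2]-\mathrm{mmse}_U(t_*)$ in probability.

For the linear channel, the formula in [13] gives the limit in (i) as

$$\inf_{0\le v\le E[U^2]}\ \sup_{r\ge0}\Big\{I_U(r)-\frac{rv}2+\frac\beta2\log\big(2\pi e(\Delta+v)\big)\Big\},$$

with overlap $E[U^2]-v$ at the optimum. To obtain our form, write the last term as $\min_t\{\frac t2(\Delta+v)+\frac\beta2\log(2\pi\beta/t)\}$. Then use the concavity of $I_U$ and the identity $I_U'=\frac12\mathrm{mmse}_U$ [18].

### A. Proof of Theorem 1

We use the typical set of [1] with a slowly vanishing parameter. Let $T$ contain the supports whose count in each group $n$ is within $\epsilon_N\min\{N_np_n',N_n(1-p_n')\}$ of its mean. By (A1), we can let $\epsilon_N\to0$ while $\Pr(\mathcal I\in T)\to1$.

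Supports in $T$ have size $(1+o(1))\overline K$. Their restrictions to group $n$ each have prior probability at least $\exp(-2N_nH_2(p_n'))$, so there are at most $\exp(2N_nH_2(p_n'))$ such restrictions. We fix the gains and a support $\mathcal I\in T$. All estimates are uniform in this choice.

We also use Gaussian conditioning. If $\mathbf w=\mathbf{Av}+\mathbf n$ for a fixed $\mathbf v$, and $\tau^2=\|\mathbf v\|^2+\sigma^2$, then

$$\mathbf a_i\mid\mathbf w\ \sim\ \mathrm N\big(v_i\mathbf w/\tau^2,\ (1-v_i^2/\tau^2)\mathbf I\big).\tag{8}$$

The ratios are read as zero when $\tau=0$.

*1) Estimating a Bounded Vector:*

*Lemma 2:* Let $\theta<\infty$ and $\beta>D(\theta)$. Let $\mathbf y=\mathbf{Bv}+\tau\mathbf Z$, where $\mathbf B$ is normalized Gaussian with $k$ columns and at least $\beta k$ rows. There exist $\epsilon>0$ and a randomized estimator $\widehat{\mathbf v}(\mathbf B,\mathbf y)$ such that $\|\widehat{\mathbf v}-\mathbf v\|^2\le\beta k$ w.h.p. as $k\to\infty$. This holds uniformly over $0\le\tau\le\epsilon$ and all fixed $\mathbf v$ within distance $\epsilon\sqrt k$ of $[-\theta,\theta]^k$.

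*Proof:* Fix $D(\theta)<\beta_0<\beta_1<\beta_2<\beta$, and require $\epsilon^2\le(\beta-\beta_2)/2$. From the first $\lfloor\beta_1k\rfloor$ rows, we will build a list of $O(e^{\delta k})$ vectors that w.h.p. contains one within $\sqrt{\beta_2k}$ of $\mathbf v$.

This suffices if the constant $\delta>0$ is small enough. On the remaining rows, the squared residual of a candidate $\mathbf v'$ is $\|\mathbf v-\mathbf v'\|^2/k+\tau^2$ times a chi-squared variable with $\Omega(k)$ degrees of freedom. For any fixed $\gamma>0$ and small $\delta$, all these variables are w.h.p. within a factor $1\pm\gamma$ of their mean. The candidate with least residual then has squared error at most $\frac{1+\gamma}{1-\gamma}(\beta_2+\epsilon^2)k$, which is at most $\beta k$ for small $\gamma$.

*A list for an i.i.d. signal.* Let $U$ have a non-degenerate law $P$ on $[-\theta,\theta]$, and let $s$ minimize $F_{\beta_0,0}$ over $(0,1]$. Since $d(\sqrt s\,U)<\beta_0$, some $t_1>s$ has $F_{\beta_0,0}(t_1)<F_{\beta_0,0}(s)$. Necessarily $t_1>1$.

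Choose $\Delta>0$ so that $F_{\beta_0,\Delta}(t_1)<F_{\beta_0,0}(s)$. Increasing the first subscript of $F$ lowers it at $t_1$ and does not lower it on $(0,1]$. Thus all minimizers of $F_{\beta',\Delta}$ exceed 1 when $\beta'\ge\beta_0$. Pick $\beta'\in(\beta_0,\beta_1)$ for which Lemma 1(ii) holds. Stationarity gives

$$\mathrm{mmse}_U(t_*)=\beta'/t_*-\Delta<\beta'.$$

Using $\lfloor\beta'k\rfloor$ rows in the model of Lemma 1, draw posterior samples $\mathbf U^1,\dots,\mathbf U^L$. List the $2^L$ vectors $\frac1L\sum_l\pm\mathbf U^l$, and call this the *basic list*. Put $q=E[U^2]-\mathrm{mmse}_U(t_*)$. Any two of $\mathbf U,\mathbf U^1,\dots,\mathbf U^L$ have the joint law of $(\mathbf U,\mathbf U')$. With the signs of $\mathbf U^T\mathbf U^l$, the squared error divided by $k$ is therefore at most

$$E[U^2]-2q+q+E[U^2]/L+o_P(1).$$

For a large fixed $L$, the basic list thus *succeeds* w.h.p., meaning that it contains a point within $\sqrt{\beta_1k}$ of the signal.

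The success probability given $\mathbf U=\mathbf u$ is invariant under permutations of $\mathbf u$. Hence there are deterministic vectors $\mathbf u^{(k)}$, with empirical laws tending to $P$, such that success holds w.h.p. for each of their permutations.

*A list for nearby signals.* Suppose that the empirical law of $\mathbf v$ is within $2\epsilon_P$ of $P$ in quadratic Wasserstein distance, and that $\tau\le\epsilon_P$. For large $k$, some permutation $\mathbf u$ of $\mathbf u^{(k)}$ has $\|\mathbf u-\mathbf v\|\le3\epsilon_P\sqrt k$. On the rows in use, both of the following hold w.h.p.:

- $\|\mathbf y-\mathbf{Bu}\|\le4\epsilon_P\sqrt{\beta k}$.
- Given $\mathbf B$, the basic list computed from $\mathbf{Bu}+\sqrt\Delta\,\mathbf Z$ succeeds for $\mathbf u$ with probability at least $1/2$.

By the Neyman–Pearson lemma for a Gaussian shift, the basic list computed from $\mathbf y+\sqrt\Delta\,\mathbf Z$ then succeeds for $\mathbf u$ with conditional probability at least

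$$\Pr\big(Z>4\epsilon_P\sqrt{\beta k/\Delta}\big).$$

Choose $\epsilon_P>0$ so that this is at least $e^{-\delta k/2}$ for large $k$, and so that $\sqrt{\beta_1}+3\epsilon_P\le\sqrt{\beta_2}$. Repeat with $\lceil e^{\delta k}\rceil$ independent draws and merge the lists. The result w.h.p. contains a point within $\sqrt{\beta_2k}$ of $\mathbf v$. If $P$ is a point mass, the corresponding constant vector serves as the list.

Finally, the laws on $[-\theta,\theta]$ form a compact set in Wasserstein distance. Cover it by finitely many balls with centers $P$ and radii $\epsilon_P$. Merge their lists, and take $\epsilon$ no larger than the least radius. ∎

*2) A Coarse Estimate:* Suppose that $\theta<\infty$. Rescale $\mathbf y$ so that $\mu=\Lambda$, and write

$$\mathbf x=\Lambda\mathbf z+\mathbf u,\qquad \mathbf z=\operatorname{sign}(\mathbf x).$$

Then $\mathbf u$ is supported on $\mathcal I$, and $\|\mathbf u\|_\infty\le\eta\Lambda=\theta+o(1)$. Also $\eta\to0$, and (6) gives $\sigma^2=o(\overline K)$.

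*Lemma 3:* From any $m_0=\Theta(\overline K)$ rows, one can compute $\widehat{\mathbf z}\in\{0,\pm1\}^N$ with $\Lambda^2\|\widehat{\mathbf z}-\mathbf z\|^2=o_P(\overline K)$.

*Proof:* Minimize $\|\mathbf y-\Lambda\mathbf{Az}'\|$ over the sign vectors $\mathbf z'$ with support in $T$. There are $e^{O(\overline K)}$ of these.

Fix $\mathbf d=\mathbf z-\mathbf z'\ne\mathbf 0$, and put $\boldsymbol\xi=\Lambda\mathbf{Ad}$. Write $\mathbf{Au}+\mathbf n=c\boldsymbol\xi+\mathbf e$, with $\mathbf e$ independent of $\boldsymbol\xi$. Since $\mathbf d$ has integer entries,

$$|c|=\frac{|\mathbf u^T\mathbf d|}{\Lambda\|\mathbf d\|^2}\le\eta\le\frac14.$$

The entries of $\mathbf e$ have variance at most $V=\|\mathbf u\|^2+\sigma^2+1\le(\theta^2+o(1))\overline K$. If $\mathbf z'$ fits at least as well as $\mathbf z$, then $\boldsymbol\xi^T\mathbf e\le-\|\boldsymbol\xi\|^2/4$. This has probability at most

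$$E\,e^{-\|\boldsymbol\xi\|^2/(32V)}=\Big(1+\frac{\Lambda^2\|\mathbf d\|^2}{16V}\Big)^{-m_0/2}.\tag{9}$$

Fix $\epsilon>0$, and consider the candidates with $\Lambda^2\|\mathbf d\|^2\ge\epsilon\overline K$. If $\theta=0$, then (9) is $e^{-\omega(\overline K)}$, and a union bound finishes the proof. If $\theta>0$, the same argument excludes the candidates with $\|\mathbf d\|^2\ge\gamma\overline K$, for any fixed $\gamma>0$.

For the remaining candidates, (9) is at most $e^{-c'\overline K}$, with $c'>0$ independent of $\gamma$. By (7), there is a constant $C\ge4$ such that the groups with $N_n>C\overline K$ have total entropy $o(\overline K)$. In these groups $p_n'\le1/4$, so $p_n'\le H_2(p_n')$. They therefore admit only $e^{o(\overline K)}$ typical signed patterns.

The other groups contain $O(\overline K)$ indices, and $\mathbf z'$ differs from $\mathbf z$ in at most $\gamma\overline K$ of them. The number of remaining candidates is thus at most $\exp\big((O(\gamma\log\frac1\gamma)+o(1))\overline K\big)$. A union bound applies for small $\gamma$. ∎

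*3) Exact Recovery for Finite $\theta$:* Fix $D(\theta)<\beta<\alpha'<\alpha$. Reserve $m=\lfloor\alpha'\overline K\rfloor$ rows, and apply Lemma 3 to $\Theta(\overline K)$ of the others. Condition on an outcome with $\Lambda^2\|\widehat{\mathbf z}-\mathbf z\|^2=o(\overline K)$. On the reserved rows, the decoder knows

$$\mathbf y'=\mathbf y-\Lambda\mathbf A\widehat{\mathbf z}=\mathbf{Av}+\mathbf n,\qquad \mathbf v=\mathbf u+\Lambda(\mathbf z-\widehat{\mathbf z}).$$

Let $L$ be a large constant. Divide the reserved rows evenly into $L$ folds. Divide $\{1,\dots,N\}$ into $L$ blocks that share $\operatorname{supp}(\widehat{\mathbf z})$ evenly. It suffices to decode one block $\mathcal J$.

Let $\mathcal C=\operatorname{supp}(\widehat{\mathbf z})\setminus\mathcal J$ and $k=|\mathcal C|=(1-1/L+o(1))\overline K$. Then

$$\mathbf y'=\mathbf A_{\mathcal C}\mathbf v_{\mathcal C}+\mathbf w,\qquad \mathbf w=\mathbf A_{\mathcal C^c}\mathbf v_{\mathcal C^c}+\mathbf n.$$

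The vector $\mathbf w$ is independent of $\mathbf A_{\mathcal C}$ and has i.i.d. Gaussian entries of variance $\tau^2\le(\theta^2/L+o(1))\overline K$. The vector $\mathbf v_{\mathcal C}$ is within $o(\sqrt k)$ of $[-\theta,\theta]^k$.

There are $(\alpha'+o(1))k$ rows outside each fold $F$. For large $L$, Lemma 2 applies to these rows after division by $\sqrt k$. It gives $\widehat{\mathbf v}^F$ with $\|\widehat{\mathbf v}^F-\mathbf v_{\mathcal C}\|^2\le\beta k$ w.h.p. Define $\mathbf r\in\mathbb R^m$ fold by fold:

$$\mathbf r_F=\mathbf y'_F-\mathbf A_{F,\mathcal C}\widehat{\mathbf v}^F=\mathbf A_{F,\mathcal C}(\mathbf v_{\mathcal C}-\widehat{\mathbf v}^F)+\mathbf w_F.$$

Given $\widehat{\mathbf v}^F$, the last two terms are independent Gaussian vectors. Take $L$ large enough that $\beta+\theta^2/L<\alpha'$. Summing over the folds, we obtain a constant $\kappa<1$ such that

$$\|\mathbf r\|\le\kappa m\ \text{ w.h.p.},\qquad \mathbf w^T\mathbf r=m\tau^2+O_P(m\tau).\tag{10}$$

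For $i\in\mathcal J$, set $\widehat x_i=\Lambda\widehat z_i+\mathbf a_i^T\mathbf r/m$. Condition on $\mathbf A_{\mathcal C}$, $\mathbf w$ and the decoder's randomness, which together determine $\mathbf r$. By (8) and (10), $\widehat x_i-x_i$ is Gaussian with variance at most $\kappa^2$ and mean

$$v_i\Big(\frac{\mathbf w^T\mathbf r}{m\tau^2}-1\Big).$$

Since $|v_i|\le\tau$, these means are $O_P(1)$ uniformly in $i$.

Declare an index in group $n$ to be non-zero if $|\widehat x_i|>\lambda_{n,0}$. Each non-zero in that group has magnitude at least $\lambda_{n,0}+\lambda_{n,1}-O(1)$. Because every $\lambda_{n,j}\to\infty$, the conditional probability of any error in $\mathcal J$ is w.h.p. at most

$$\sum_{n=1}^G\sum_{j=0}^14\exp\Big(\frac{\lambda_{n,j}^2}2-\frac{(1-o(1))\lambda_{n,j}^2}{2\kappa^2}\Big)\to0.$$

*4) The Case $\theta=\infty$:* Fix $1<\alpha'<\alpha$. On $m=\lfloor\alpha'\overline K\rfloor$ rows, let $\widetilde{\mathbf x}$ be the least squares estimate among vectors supported within a member of $T$. Then $\|\mathbf A(\widetilde{\mathbf x}-\mathbf x)\|\le2\|\mathbf n\|$. The vector $\widetilde{\mathbf x}-\mathbf x$ lies in one of the $e^{O(\overline K)}$ fixed subspaces $\mathbb R^{\mathcal J}+\mathbb R\mathbf x$, $\mathcal J\in T$. Each has dimension $(1+o(1))\overline K$.

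For an $m\times j$ standard Gaussian matrix with $m-j\ge4$, and any $t\ge1$, the least singular value is below $(m-j+1)/(et\sqrt m)$ with probability at most $t^{-(m-j+1)}$ [19, Prop. 10.4]. A union bound with a large constant $t$ gives $\|\widetilde{\mathbf x}-\mathbf x\|=O_P(\sigma)$.

On $m_0=\Theta(\overline K)$ fresh rows, put $\widehat x_i=\widetilde x_i+\mathbf a_i^T(\mathbf y-\mathbf A\widetilde{\mathbf x})/m_0$. Apply (8) with $\mathbf v=\mathbf x-\widetilde{\mathbf x}$, for which $\tau=O_P(\sigma)$. This gives

$$\max_i|\widehat x_i-x_i|=O_P\Big(\sigma\sqrt{\log N/\overline K}\Big)=o_P(\mu_-).$$

Thresholding $|\widehat x_i|$ at $\mu_-/2$ recovers the support. ∎

### B. Proof of Theorem 2

A decoder can discard rows and add noise, so we may take $M=\lfloor\alpha\overline K\rfloor$ with $\alpha>0$, and $\sigma=0$. We choose random gains whose deviations from $\mu$ produce an interference vector $\mathbf w$. We then show that $\mathbf w$ hides a change in one entry at least as well as unit-variance Gaussian noise would.

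*1) The Distribution of the Deviations:* By continuity of $D$, we can choose $\alpha<\alpha_1<\alpha_2<\alpha_3<1$, a number $\theta_0<\theta$, and $U_0$ with $|U_0|\le\theta_0$ and $d(U_0)\ge\alpha_3$.

Let $f$ be the density proportional to $(1-w^2)^4$ on $[-1,1]$. Put $U=U_0+\epsilon W'$, where $W'\sim f$ is independent of $U_0$. Then $U$ has finite Fisher information $J_U$, and $|U|\le C:=\theta_0+\epsilon$. Set $t_0=\exp(\epsilon^2/(\alpha_3-\alpha_2))$. Choose $\epsilon>0$ small, and then $\rho$ and $\rho'$, so that

$$\theta_0+2\epsilon<\theta,\qquad \alpha<\rho<\rho'<\alpha_1/t_0.\tag{11}$$

Adding an independent variable does not decrease differential entropy, so $I_U\ge I_{U_0}$. The chain rule gives $I_U(1)\le I_{U_0}(1)+\epsilon^2/2$. For $t\ge t_0$, it follows that

$$I_U(t)-I_U(1)\ge\frac{\alpha_3}2\log t-\frac{\epsilon^2}2\ge\frac{\alpha_2}2\log t.$$

Hence $F_{\alpha_2,0}$ has a global minimizer $t_*\le t_0$.

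Let $k=(1-o(1))\overline K$ be an integer, to be specified in Part 5. Take the following to be independent: vectors $\mathbf U,\mathbf W\in\mathbb R^k$ with i.i.d. entries distributed as $U$ and according to $f$, respectively; an $M\times k$ normalized Gaussian matrix $\mathbf B$; and $\mathbf a\sim\mathrm N(\mathbf 0,\mathbf I_M/k)$. Define

$$\mathbf w=\mathbf B(\mathbf U+\epsilon\mathbf W).$$

*2) The Posterior Is Spread:* Call a probability measure on $[-C,C]^k$ *$\delta$-spread* if, for every line through the origin, the points within distance $\sqrt{\rho k}$ of the line have mass at most $e^{-\delta k}$.

*Lemma 4:* Let $\mathbf B_-$ be an $(M-1)\times k$ normalized Gaussian matrix independent of $\mathbf U$. Let $\nu$ be the law of $\mathbf U$ given $(\mathbf B_-,\mathbf B_-\mathbf U)$. There are constants $c,\delta>0$ such that, for large $k$, the following event has probability at least $c$: $\nu\ge c\nu'$ for some $\delta$-spread $\nu'$.

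*Proof:* Let $\mathbf B_m$ be $m\times k$ normalized Gaussian with $m/k\to\beta\in(0,1)$, and put $h_m=h(\mathbf B_m\mathbf U\mid\mathbf B_m)$. Given $\mathbf B_m$, the score of $\mathbf B_m\mathbf U$ is the conditional expectation of $(\mathbf B_m\mathbf B_m^T)^{-1}\mathbf B_m$ applied to the score of $\mathbf U$. Its Fisher information is therefore at most $J_U\operatorname{tr}(\mathbf B_m\mathbf B_m^T)^{-1}$. The mean of this bound is $J_Ukm/(k-m-1)=O(k)$.

By de Bruijn's identity, adding $\sqrt\Delta\,\mathbf Z$ increases the conditional entropy by at most $O(\Delta k)$. Letting $\Delta\downarrow0$ in Lemma 1(i) gives

$$\frac{h_m}k\to\psi(\beta):=\inf_{t>0}\Big\{I_U(t)+\frac\beta2\log\frac{2\pi\beta}t\Big\}.$$

The infimum for $\alpha_2$ is attained at $t_*$. Using the same point to bound $\psi(\alpha_1)$, we get

$$\psi(\alpha_2)-\psi(\alpha_1)\ge\int_{\alpha_1}^{\alpha_2}\frac12\log\frac{2\pi e\beta}{t_*}\,d\beta\ge\frac{\alpha_2-\alpha_1}2\log\frac{2\pi e\alpha_1}{t_0}.\tag{12}$$

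Now enumerate the balls of radius $\sqrt{\rho'k}$ with rational centers. Starting from $\nu$, repeatedly remove the mass in the first ball whose remaining mass exceeds $e^{-2\delta k}$. This stops after at most $e^{2\delta k}$ steps and leaves a measure $\nu_0$. Put $\pi_0=E[\nu_0(\mathbb R^k)]$.

Let $S$ be the first step whose ball contains $\mathbf U$, and let $\widehat{\mathbf U}$ be that ball's center. If there is no such step, set $S=0$ and $\widehat{\mathbf U}=\mathbf 0$. Then

$$H(S)\le2\delta k+1,\qquad E\|\mathbf U-\widehat{\mathbf U}\|^2\le(\rho'+C^2\pi_0)k.$$

Extend $\mathbf B_-$ by independent rows, first to $m_1=\lfloor\alpha_1k\rfloor$ rows and then to $m_2=\lfloor\alpha_2k\rfloor$ rows. The last $m_2-m_1$ rows are independent of $(\mathbf U,\widehat{\mathbf U})$. The chain rule and the Gaussian maximum entropy bound give

$$h_{m_2}-h_{m_1}\le H(S)+\frac{m_2-m_1}2\log\big(2\pi e(\rho'+C^2\pi_0)\big).$$

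Compare this with (12). Since $\rho'<\alpha_1/t_0$, a small enough $\delta$ forces $\pi_0\ge2c$ for a constant $c>0$ and all large $k$. Thus $\nu_0(\mathbb R^k)\ge c$ with probability at least $c$.

On that event, let $\nu'$ be $\nu_0$ normalized. The part of the cube within $\sqrt{\rho k}$ of a line through the origin is covered by $O(1)$ of our balls. Its $\nu'$-mass is $O(e^{-2\delta k})$, which is at most $e^{-\delta k}$ for large $k$. ∎

*3) Projections of a Spread Measure:* The next lemma shows that a random projection of a spread measure places at least a Gaussian amount of mass near a distant point.

*Lemma 5:* Let $\nu'$ be $\delta$-spread, and let $\mathbf b\sim\mathrm N(\mathbf 0,\mathbf I_k/k)$. If $|\ell|\to\infty$ and $\ell^4=o(k)$, then, uniformly in $\nu'$,

$$\nu'\big\{\mathbf u:|\mathbf b^T\mathbf u-\ell|\le|\ell|^{7/8}\big\}\ge\exp\Big(-\frac{\ell^2}{2\rho}-O_P(|\ell|^{3/2})\Big).$$

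*Proof:* Let $\gamma_v$ be the $\mathrm N(0,v)$ density, and put $\Delta=|\ell|^{-1/2}$. For $s\in[0,1]$, define

$$v_s=\Delta+(1-s)\rho,\qquad \mathcal Z_s=\int\gamma_{v_s}(\sqrt s\,\mathbf b^T\mathbf u-\ell)\,\nu'(d\mathbf u),\qquad Y=\frac{\ell-\sqrt s\,\mathbf b^T\mathbf u}{v_s}.$$

Write $\langle\cdot\rangle$ for the average over $\mathbf u$ under the probability measure proportional to the integrand. Differentiation, followed by Gaussian integration by parts in $\mathbf b$, gives

$$\begin{aligned}2\frac d{ds}E\log\mathcal Z_s&=E\Big[\frac{\langle Y\,\mathbf b^T\mathbf u\rangle}{\sqrt s}-\rho\Big\langle Y^2-\frac1{v_s}\Big\rangle\Big]\\&=E\Big[\frac1k\big\langle\|Y\mathbf u-\langle Y\mathbf u\rangle\|^2\big\rangle-\rho\langle Y^2\rangle-\frac{\langle\|\mathbf u\|^2\rangle/k-\rho}{v_s}\Big].\end{aligned}\tag{13}$$

Take a line through the origin containing $\langle Y\mathbf u\rangle$, and let $\mathcal T$ be the set of points within $\sqrt{\rho k}$ of it. For $\mathbf u\notin\mathcal T$, we have $\|Y\mathbf u-\langle Y\mathbf u\rangle\|^2\ge\rho kY^2$. Hence (13) is at least

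$$-\rho E\langle Y^2\mathbf 1_{\mathcal T}\rangle-C^2/\Delta.$$

Let $Q=\int(\sqrt s\,\mathbf b^T\mathbf u-\ell)^2\nu'(d\mathbf u)$, so that $E[Q^2]=O(\ell^4)$. We have

$$\langle Y^2\rangle\le\frac Q{\Delta^2},\qquad \langle Y^2\mathbf 1_{\mathcal T}\rangle\le\frac1\Delta e^{-\delta k+Q/(2\Delta)}.\tag{14}$$

The first bound holds because the weight $e^{-v_sY^2/2}$ decreases in $Y^2$. For the second, use $Y^2e^{-v_sY^2/2}\le1/v_s$ and $\nu'(\mathcal T)\le e^{-\delta k}$ in the numerator, and Jensen's inequality in the denominator. Splitting according to whether $Q\le\Delta\delta k$ gives

$$E\langle Y^2\mathbf 1_{\mathcal T}\rangle\le\frac{e^{-\delta k/2}}\Delta+\frac{E[Q^2]}{\Delta^3\delta k}=O(\Delta^{-3}).$$

Since $\mathcal Z_0=\gamma_{\Delta+\rho}(\ell)$, integrating (13) yields $E\log\mathcal Z_1\ge-\ell^2/(2\rho)-O(|\ell|^{3/2})$.

At $s=1$, the gradient of $\log\mathcal Z_1$ in $\mathbf b$ is $\langle Y\mathbf u\rangle$. The Gaussian Poincaré inequality and (14) give $\mathrm{Var}(\log\mathcal Z_1)\le C^2E[Q]/\Delta^2=O(|\ell|^3)$. Therefore

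$$\log\mathcal Z_1\ge-\ell^2/(2\rho)-O_P(|\ell|^{3/2}).$$

Finally, $\sqrt\Delta\,\mathcal Z_1$ is at most the mass in the statement plus $\exp(-|\ell|^{9/4}/2)$, and this last term is negligible. ∎

*4) Shifting the Interference:* In the next two lemmas, $\lambda$ is any deterministic sequence with $|\lambda|\to\infty$ and $\lambda^4=o(k)$. The first concerns an observer who knows the direction $\mathbf a$ of the shift.

*Lemma 6:* There is an event $\mathcal B$, not depending on $\lambda$, with $\Pr(\mathcal B)\ge c$ and the following property. If $\mathcal E=\mathcal E(\mathbf B,\mathbf a)\subseteq\mathbb R^M$ satisfies $\Pr(\mathbf w\in\mathcal E)\le e^{-(1-o(1))\lambda^2/2}$, then

$$\Pr(\mathcal B,\ \mathbf w+\lambda\mathbf a\in\mathcal E)\to0.$$

*Proof:* Given $\mathbf a$, rotate $\mathbb R^M$ so that $\mathbf a$ points along the first axis. The rotated $\mathbf B$ is still normalized Gaussian and independent of $\mathbf a$. Call its first row $\mathbf b^T$ and the remaining rows $\mathbf B_-$. The shift now changes only $w_1$, by $\ell=\lambda\|\mathbf a\|$, where $\|\mathbf a\|^2\to\alpha$ in probability. Let $\mathcal B$ be the event of Lemma 4 for $(\mathbf B_-,\mathbf B_-\mathbf U)$.

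Let $\Pi$ be the orthogonal projection onto $\ker\mathbf B_-$, and set $\boldsymbol\xi=\Pi\mathbf b/\|\Pi\mathbf b\|^2$. Then $\mathbf B_-\boldsymbol\xi=\mathbf 0$ and $\mathbf b^T\boldsymbol\xi=1$. Since $\alpha<1$, we have $\|\boldsymbol\xi\|=O_P(1)$. Rotational invariance gives $\|\boldsymbol\xi\|_\infty=O_P(\sqrt{\log k/k})$. Decompose

$$\epsilon\mathbf W=\zeta\boldsymbol\xi+\mathbf W^\perp,\qquad \zeta=\epsilon\,\mathbf b^T\mathbf W,$$

and condition on $\mathcal G=(\mathbf a,\mathbf B,\mathbf B_-\mathbf U,\mathbf W^\perp)$. This fixes $w_2,\dots,w_M$. Given $\mathcal G$, the variables $\mathbf U$ and $\zeta$ are independent. The first has law $\nu$, and the second has density

$$\varphi(z)\propto\prod_jf\big((W_j^\perp+z\xi_j)/\epsilon\big).$$

Thus $w_1=\mathbf b^T\mathbf U+\zeta$ has conditional density $q(y)=\int\varphi(y-\mathbf b^T\mathbf u)\,\nu(d\mathbf u)$.

We claim that

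$$\inf_{|s|\le2|\ell|^{7/8}}\log\frac{\varphi(\zeta+s)}{\varphi(\zeta)}\ge-O_P(|\ell|^{7/4}).\tag{15}$$

The ratio equals $\prod_jf(W_j+s\xi_j/\epsilon)/f(W_j)$. The increments $s\xi_j/\epsilon$ are uniformly $o_P(k^{-1/4})$. Also, $\min_j(1-|W_j|)\ge k^{-1/4}$ except with probability $O(k\cdot k^{-5/4})$. Since $|(\log f)''(w)|\le8/(1-|w|)^2$, Taylor's theorem w.h.p. bounds the logarithm of the ratio below by

$$-\frac{|s|}\epsilon\Big|\sum_j\xi_j(\log f)'(W_j)\Big|-\frac{16s^2}{\epsilon^2}\sum_j\frac{\xi_j^2}{(1-|W_j|)^2}.$$

Both sums are $O_P(1)$. This is because $\boldsymbol\xi$ is independent of $\mathbf W$, the score of $f$ has zero mean and finite variance, and $E[(1-|W_1|)^{-2}]<\infty$. This proves (15).

On $\mathcal B$, apply Lemma 5 to $\nu'$, which is independent of $\mathbf b$. Since $\mathbf b^T\mathbf U=O_P(1)$, w.h.p. every $\mathbf u$ in the set of that lemma satisfies $|w_1+\ell-\mathbf b^T\mathbf u-\zeta|\le2|\ell|^{7/8}$. With (15), this gives

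$$q(w_1+\ell)\ge c\,\varphi(\zeta)\exp\Big(-\frac{\ell^2}{2\rho}-O_P(|\ell|^{7/4})\Big).$$

Moreover, $E[q(w_1)/\varphi(\zeta)\mid\mathcal G,\mathbf U]\le\int q=1$, so $q(w_1)/\varphi(\zeta)=O_P(1)$.

Fix $\kappa\in(\alpha/\rho,1)$. We have shown that on $\mathcal B$, outside an event of probability $o(1)$,

$$q(w_1)\le e^{\kappa\lambda^2/2}q(w_1+\ell).$$

Integrate over the values of $w_1$ for which this inequality holds and $\mathbf w+\lambda\mathbf a\in\mathcal E$. Averaging over $\mathcal G$ then gives

$$\Pr(\mathcal B,\ \mathbf w+\lambda\mathbf a\in\mathcal E)\le e^{\kappa\lambda^2/2}\Pr(\mathbf w\in\mathcal E)+o(1)\to0.\qquad∎$$

An observer who does not know $\mathbf a$ cannot detect the shift at all.

*Lemma 7:* The total variation distance between the laws of $(\mathbf B,\mathbf w+\lambda\mathbf a)$ and $(\mathbf B,\mathbf w)$ tends to zero.

*Proof:* Let $\mathbf B^+$ be the pseudoinverse of $\mathbf B$. Its operator norm is $O_P(1)$ because $\alpha<1$. Given $\mathbf B$, adding $\lambda\mathbf a$ to $\mathbf w$ amounts to adding $\lambda\mathbf B^+\mathbf a/\epsilon$ to $\mathbf W$. This is an independent centered Gaussian vector whose covariance $\boldsymbol\Sigma$ satisfies $\|\boldsymbol\Sigma\|_F=O_P(\lambda^2/\sqrt k)=o_P(1)$.

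Let $\Phi=f^{\otimes k}$, which is twice continuously differentiable. By the heat equation, convolution with $\mathrm N(\mathbf 0,\boldsymbol\Sigma)$ changes $\Phi$ in $L^1$ by at most

$$\frac12\Big\|\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Phi\Big\|_{L^1}=\frac12E\Big|\sum_{i,j}\Sigma_{ij}\frac{\partial_i\partial_j\Phi}\Phi(\mathbf W)\Big|.$$

The ratios are $(f''/f)(W_i)$ for $i=j$ and $(f'/f)(W_i)(f'/f)(W_j)$ for $i<j$. They are mutually orthogonal and have bounded second moments. The right-hand side is therefore $O(\|\boldsymbol\Sigma\|_F)$. The conditional total variation distance tends to zero in probability and is bounded, which proves the lemma. ∎

*5) Completion of the Proof:* Suppose that $p_e\to0$ along a subsequence. Take a group $n$ attaining the maximum in (2), and write $p=p_n'$ and $\lambda_j=\lambda_{n,j}$. Then $\lambda_0+\lambda_1=\Lambda$. By (A1) and (A2), Lemmas 6 and 7 apply with $\lambda=\lambda_0$ and with $\lambda=-\lambda_1$.

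Let $V=N_n\min\{p,1-p\}$, and choose a subset $\mathcal J$ of this group with $\lceil N_n/\log V\rceil$ members. Put $n_0=|\mathcal J|(1-p)$ and $n_1=|\mathcal J|p$. Then

$$n_j=e^{(1-o(1))\lambda_j^2/2},\qquad n_1=o(\overline K).\tag{16}$$

Set $g_i=\mu$ on $\mathcal J$. Elsewhere, draw independent gains $g_i=\mu\big(1+(U_i+\epsilon W_i)/\Lambda\big)$. By (11), these lie in $[\mu_-,\mu_+]$ for large $N$. The error probability averaged over these gains is at most $p_e$.

Choose $k=(1-o(1))\overline K$ so that w.h.p. there are at least $k$ non-zeros outside $\mathcal J$. Reveal to the decoder the support outside $\mathcal J$, and all the values on it except the first $k$. After subtracting known terms and rescaling, the decoder observes

$$\Lambda\sum_{i\in\mathcal J}s_i\mathbf a_i+\mathbf w,$$

where the $\mathbf a_i$ are now i.i.d. copies of $\mathbf a$. It knows $\mathbf B$ and the $\mathbf a_i$, and it recovers $\mathbf s_{\mathcal J}$ w.h.p.

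The true $\mathbf s_{\mathcal J}$ must then w.h.p. have posterior probability greater than $1/2$. Indeed, whenever the decoder's output has posterior probability at most $1/2$, its conditional error probability is at least $1/2$.

Let $P_{\mathbf B}$ be the density of $\mathbf w$ given $\mathbf B$. Define

$$\Omega=\big\{(\mathbf v,\mathbf a):p\,P_{\mathbf B}(\mathbf v-\Lambda\mathbf a)\ge(1-p)P_{\mathbf B}(\mathbf v)\big\},$$

$$e_0(\mathbf v)=\Pr\nolimits_{\mathbf a}\big((\mathbf v,\mathbf a)\in\Omega\big),\qquad e_1(\mathbf v)=\Pr\nolimits_{\mathbf a}\big((\mathbf v+\Lambda\mathbf a,\mathbf a)\notin\Omega\big).$$

Flipping $s_i$ does not decrease the posterior probability in either of two cases:

- $s_i=0$ and $(\mathbf w,\mathbf a_i)\in\Omega$;
- $s_i=1$ and $(\mathbf w+\Lambda\mathbf a_i,\mathbf a_i)\notin\Omega$.

Given $(\mathbf B,\mathbf w)$, the pairs $(s_i,\mathbf a_i)$ are i.i.d. The conditional probability that neither case occurs for any $i\in\mathcal J$ is thus at most $\exp(-n_0e_0(\mathbf w)-n_1e_1(\mathbf w))$. The expectation of this bound must tend to one, so $\mathbf w$ lies w.h.p. in

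$$\mathcal V=\{\mathbf v:n_0e_0(\mathbf v)+n_1e_1(\mathbf v)\le1\}.$$

The set $\mathcal V$ depends only on $\mathbf B$. By Lemma 7, both $\mathbf w+\lambda_0\mathbf a$ and $\mathbf w-\lambda_1\mathbf a$ also lie in $\mathcal V$ w.h.p. Define

$$\mathcal E_0=\{\mathbf v\in\mathcal V:(\mathbf v,\mathbf a)\in\Omega\},\qquad \mathcal E_1=\{\mathbf v\in\mathcal V:(\mathbf v+\Lambda\mathbf a,\mathbf a)\notin\Omega\}.$$

The pair $(\mathbf w+\lambda_0\mathbf a,\mathbf a)$ either belongs to $\Omega$ or does not. Since $\lambda_0+\lambda_1=\Lambda$, it follows that w.h.p.

$$\mathbf w+\lambda_0\mathbf a\in\mathcal E_0\quad\text{or}\quad\mathbf w-\lambda_1\mathbf a\in\mathcal E_1.\tag{17}$$

On the other hand, the definition of $\mathcal V$ gives $\Pr(\mathbf w\in\mathcal E_j)\le1/n_j$ for $j=0,1$. By (16) and Lemma 6, each event in (17) occurs together with $\mathcal B$ with probability $o(1)$. This contradicts $\Pr(\mathcal B)\ge c$. ∎

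## IV. Conclusion

Under the conditions of Corollary 1, exact support recovery from Gaussian measurements has threshold $D(\theta)\overline K$. Once the tolerance is much larger than $1/\sqrt{\log N}$, the term $\overline K$ in the sufficient condition of [1] cannot be reduced at first order for any prior satisfying (A1) and (A2). On the critical scale, and under the conditions of Corollary 1, it can be reduced by exactly the factor $D(\theta)$.

Our converse bounds the error probability away from zero, and we have not shown that it tends to one. The threshold for efficient decoders is also open. The link between minimax denoising and message passing [20] suggests that the ratio $R(\theta)$ is relevant to such methods once the signs are approximately known. By (5), the information-theoretic threshold is strictly smaller.

## Appendix

### A. Proof of Proposition 1

Put $m_U(t)=t\,\mathrm{mmse}_U(t)$. By [18], the ratio in (4) is the average of $m_U$ over $[1,t]$ with respect to $ds/s$. Hence

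$$\inf_{t\ge1}m_U(t)\le d(U)\le\mathrm{mmse}_U(1).\tag{18}$$

Also $m_{\sqrt sU}(t)=m_U(st)$. If $U$ has finite Fisher information $J$, the van Trees inequality [21] gives

$$m_U(t)\ge\frac t{t+J}.\tag{19}$$

*Part (ii).* The bound $D\le R$ follows from (18), and linear estimation gives $R(\theta)\le\theta^2/(1+\theta^2)$. The density $\theta^{-1}\cos^2(\pi u/2\theta)$ on $[-\theta,\theta]$ has $J=\pi^2/\theta^2$. With (18) and (19), it gives the lower bound.

For strictness, note that $d$ is an infimum of weakly continuous functionals on the compact set of laws on $[-\theta,\theta]$. It therefore attains its supremum at some $U$. If $D(\theta)=R(\theta)$, then (18) shows that the law of $U$ is least favorable for the bounded normal mean. That law has finite support [22, Prop. 4.19]. Then $I_U$ is bounded and $d(U)=0$, contradicting the lower bound.

*Part (i).* Monotonicity of $D$ is immediate. Let $0<s<1$. For $t\in[s,1]$, we have $m_U(t)\ge s\,\mathrm{mmse}_U(1)\ge s\,d(U)$. Every average of $m_U$ over an interval $[1,t]$ is at least $d(U)$. Thus $d(\sqrt s\,U)\ge s\,d(U)$, and so $D(\sqrt s\,\theta)\ge sD(\theta)$. The two monotonicity properties give continuity on $(0,\infty)$, and (5) gives continuity at the endpoints.

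*Part (iii).* Bickel [23] proved that $R(\theta)=1-\pi^2/\theta^2+o(\theta^{-2})$ as $\theta\to\infty$. With (5), this gives the second claim.

For the first claim, fix $\epsilon\in(0,1/2)$. Choose $V$ on $[-1,1]$ with finite Fisher information $J$ and variance at least $1-\epsilon$. There is $s_0>0$ such that $m_V(s)\ge(1-2\epsilon)s$ for $s\le s_0$. For $s\ge s_0$, (19) gives $m_V(s)\ge s_0/(s_0+J)$. Hence, for small $\theta$,

$$D(\theta)\ge d(\theta V)\ge\inf_{s\ge\theta^2}m_V(s)\ge(1-2\epsilon)\theta^2.$$

The matching upper bound is in (5). ∎
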